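# Community Rating by a Monopolist Insurer: A Short Proof of Premium Uniqueness in Profitable Markets with Convex Average Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under community rating, an insurer quotes one premium to all agents, whatever their risk. Braouezec and Cagnol (2023) study a monopolist who sells a single contract, with a given indemnity, to a continuum of risk-averse agents. Assuming a convex average probability of damage, a profitability condition and some regularity, they show that the optimal premium is unique and obeys the inverse elasticity rule. We give a short, self-contained proof of their result that uses first derivatives only. A one-line identity shows that the reciprocal of the take-up rate is strictly convex, and this replaces their study of the hazard rate, of the tail of the density, and of log-concavity. Their hypotheses on that tail and on the second derivative of the utility function are not needed.

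## 1. Introduction

Community rating forbids an insurer to make the premium depend on the risk of the policyholder. In its strictest form it also rules out menus, through which agents would sort themselves by risk, so that one contract is offered to the whole population. When insurance is voluntary, a higher premium drives the safest customers away. The premium then affects both the number of contracts sold and their average cost, and it is not obvious that only one premium maximizes profit.

Braouezec and Cagnol [3] study this problem in the monopoly model of [10]. The type of an agent is her probability of damage. For a given indemnity $R$, the insurer picks a threshold type $\theta$ and charges the willingness-to-pay $\bar P(\theta)$ of that type. A fraction $Q(\theta)$ of the agents buys, and their average probability of damage is $A(\theta)$. The main theoretical result of [3], Proposition 3, assumes that $A$ is convex, that $RA'(1)>\bar P'(1)$, and that preferences and types satisfy some regularity conditions. It states that the profitable thresholds form an interval ending at 1, that exactly one of them is optimal, and that the corresponding premium satisfies the inverse elasticity rule at a point where demand is elastic.

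The purpose of this paper is to prove that result in full by a shorter route. Suppose that the first-order condition holds at a threshold that earns a profit $K>0$, and treat $K$ as a fixed cost. The average cost becomes $RA+K/Q$, and its graph is tangent to that of $\bar P$ at this threshold. Now $\bar P$ is concave, while the identity

$$\left(\frac1Q\right)'(\theta)=\frac{A'(\theta)}{\int_\theta^1 Q(x)\,dx}$$

shows that $1/Q$ is strictly convex as soon as $A$ is convex and the density of types is positive. A concave curve that is tangent to a strictly convex one lies strictly below it everywhere else. Every other threshold therefore earns less than $K$.

Section 2 reviews earlier work. Sections 3 and 4 set out the model and state one lemma each. Section 5 states the result and compares the two proofs, and Section 6 concludes. The proofs are in Appendix A and use only one-variable calculus.

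## 2. Brief Literature Review

We restrict attention to the origins of the model and of the ideas used in the proof.

*Monopoly Insurance.* The model goes back to [10] and is analyzed further in [5]. In both papers the insurer may offer a menu of contracts. The single-contract problem considered here is that of [3], whose proof of uniqueness is the only one we know. Concavity of the willingness-to-pay in the type is obtained in [2] for full coverage, and in [3] for partial coverage when the second derivative of the utility function is increasing. We keep from [3] the notation, the explicit formula for the indifferent agent, and the concavity argument that identifies the profitable thresholds. Everything we use is proved below.

*Uniqueness of the Monopoly Price.* A standard route to uniqueness goes through log-concavity and monotone hazard rates (see [1]), and this is the route taken in [3]. Caplin and Nalebuff [4] observed that, with a constant marginal cost, profit is quasi-concave under the weaker condition that the reciprocal of demand is convex. In mechanism design the same condition appears as Myerson's regularity (see [9] and [8]). Maximizing a ratio by subtracting a multiple of the denominator from the numerator is the classical device of fractional programming [7], and the tangency of demand and average cost is familiar from [6]. Our contribution is to notice that the convexity of $A$, already assumed in [3], gives the condition of [4] directly, and that the concavity of $\bar P$ can be read from its first derivative.

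## 3. The Single-Contract Model

*3.1. Assumptions and Discussion*

An agent of type $\theta\in[0,1]$ has initial wealth $W_0$ and loses $L$ with probability $\theta$. The contract costs a premium $P$ and pays an indemnity $R$ in case of damage. The following assumptions hold throughout.

- The indemnity is fixed, with $0<R\le L\le W_0$. We omit it from the arguments of all functions.
- The agents share a utility function $U$ on $[0,\infty)$ that is continuously differentiable, strictly increasing and concave. In particular, $U'$ is positive and nonincreasing.
- Types have a density $f$ that is continuous and positive on $(0,1)$.

All three are implied by the standing assumptions of [3] (see Section 3.1 and the beginning of Section 4 there). Derivatives at the endpoints of an interval are one-sided.

*3.2. Willingness-to-Pay and Profit*

**Definition 1.** *The willingness-to-pay $\bar P(\theta)$ is the premium $P\in[0,R]$ that leaves agent $\theta$ indifferent to being insured:*

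$$\theta U(W_0-L+R-P)+(1-\theta)U(W_0-P)=\theta U(W_0-L)+(1-\theta)U(W_0). \tag{1}$$

The next lemma, proved in Appendix A, contains all that we need about preferences.

**Lemma 1.** *The function $\bar P$ is well defined, continuously differentiable and concave on $[0,1]$, with $\bar P(0)=0$, $\bar P(1)=R$ and $\bar P'>0$.*

Since $\bar P$ is increasing, the buyers at the premium $\bar P(\theta)$ are the agents in $[\theta,1]$. The threshold $\theta$ is called the *segmentation*. The take-up rate and the profit are

$$Q(\theta)=\int_\theta^1 f(x)\,dx,\qquad \Pi(\theta)=\bar P(\theta)Q(\theta)-R\int_\theta^1 xf(x)\,dx. \tag{2}$$

Both are continuous on $[0,1]$ and differentiable on $(0,1)$, and $Q$ is positive on $[0,1)$.

## 4. Average Probability of Damage, Cost and Average Profit

*4.1. The Average Probability of Damage and the Take-up Rate*

**Definition 2.** *The average probability of damage of the policyholders is*

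$$A(\theta)=\frac1{Q(\theta)}\int_\theta^1 xf(x)\,dx\quad\text{for }\theta\in[0,1),\qquad A(1)=1.$$

For $\theta<1$ we have $\theta<A(\theta)<1$, so $A$ is continuous on $[0,1]$. If $A$ is convex, the quotient $(1-A(\theta))/(1-\theta)$ is monotone and lies in $(0,1)$, so $A'(1)$ exists. The following lemma is the key step of the paper.

**Lemma 2.** *If $A$ is convex, then $1/Q$ is strictly convex on $(0,1)$.*

*4.2. Marginal Cost and Average Profit*

The cost term in (2) has derivative $-R\theta f(\theta)$, and the quantity sold has derivative $-f(\theta)$. Their ratio is the marginal cost, $\mathrm{MC}(\theta)=R\theta$. The average profit is

$$\mathcal R=\bar P-RA,\qquad\text{so that}\qquad \Pi=Q\,\mathcal R. \tag{3}$$

The segmentations with positive profit therefore form the set

$$\hat\Theta=\{\theta\in[0,1):\mathcal R(\theta)>0\}.$$

## 5. The Optimal Premium for a Given Indemnity

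*5.1. Uniqueness and the Inverse Elasticity Rule*

Both the quantity and the premium are functions of the segmentation. As in [3], the elasticity of demand at $\theta\in(0,1)$ is the ratio of their relative variations:

$$\epsilon(\theta)=\frac{Q'(\theta)/Q(\theta)}{\bar P'(\theta)/\bar P(\theta)}=-\frac{f(\theta)\bar P(\theta)}{Q(\theta)\bar P'(\theta)}<0. \tag{4}$$

**Proposition 1.** *Under the assumptions of Section 3.1, suppose that $A$ is convex and that $RA'(1)>\bar P'(1)$. Then:*

*(i) There is a unique $\hat\theta\in(0,1)$ such that $\hat\Theta=(\hat\theta,1)$.*

*(ii) The profit $\Pi$ has a unique maximizer $\theta^*$ on $[0,1]$, and $\theta^*\in(\hat\theta,1)$.*

*(iii) The optimal premium satisfies the inverse elasticity rule*

$$\bar P(\theta^*)\left(1+\frac1{\epsilon(\theta^*)}\right)=\mathrm{MC}(\theta^*), \tag{5}$$

*and $\epsilon(\theta^*)<-1$.*

These are all the conclusions of [3, Proposition 3]. That statement makes the same assumptions, with convexity in the form $A''\ge0$. In addition, it requires that $U$ be of class $\mathcal C^2$ with $U''$ increasing, and that $f$ be of class $\mathcal C^1$ and equivalent at 1 to a multiple of $(1-\theta)^s$ for some $s>-1$. It is thus a special case of Proposition 1.

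**Remark 1.** *When $A$ is convex, the condition $RA'(1)>\bar P'(1)$ is also necessary for profitability at the indemnity $R$. If it fails, then $\mathcal R'(1)\ge0=\mathcal R(1)$, and the concavity of $\mathcal R$ gives $\mathcal R(\theta)\le\mathcal R'(1)(\theta-1)\le0$ for every $\theta$.*

*5.2. Comparison with the Original Proof*

The proof in [3] reaches uniqueness through the following steps.

1. The willingness-to-pay is differentiated twice, and each resulting term is signed (Proposition 1(iii) there).
2. An asymptotic estimate at the highest type gives $A'(1)=(s+1)/(s+2)<1$ (Lemmas 2 and 8 there).
3. This bound and $A''\ge0$ show that the hazard rate $f/Q$ is increasing (Lemma 3(iv) there).
4. The first-order condition is derived in two forms, one of which equates $(\ln\mathcal R)'$ with the hazard rate (Lemma 5 there).
5. The average profit is shown to be log-concave, and the difference of the two sides of that equation is shown to be decreasing (Claims 2 and 3 there).

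Here, step 1 becomes an inspection of the first derivative. Steps 2 and 3 are replaced by the identity behind Lemma 2, which needs no information on the density near 1 and no bound on $A'$. Steps 4 and 5 are replaced by the tangency argument, and the derivative of the profit is computed once, to obtain (5).

## 6. Conclusion

For a given indemnity, in a profitable market with a positive continuous density and a convex average probability of damage, the optimal premium is unique because a concave curve and a strictly convex curve that are tangent meet only once. Risk aversion alone makes the willingness-to-pay concave. Convexity of the average probability of damage makes the average cost, inclusive of any positive fixed cost, strictly convex in the segmentation. As in [3], we do not address whether the optimal indemnity is unique when it is also a decision variable.

## Appendix A. Proofs

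**Proof of Lemma 1** — For $P\in[0,R]$, put

$$a(P)=U(W_0)-U(W_0-P),\qquad b(P)=U(W_0-L+R-P)-U(W_0-L).$$

These functions are nonnegative, $a$ vanishes only at $0$, and $b$ vanishes only at $R$. Since $U'$ is positive and nonincreasing and $R\le L$, the functions $a'(P)=U'(W_0-P)$ and $-b'(P)=U'(W_0-L+R-P)$ are nondecreasing, and

$$0<a'\le-b'. \tag{A.1}$$

Equation (1) reads $(1-\theta)a=\theta b$, that is, $\theta=a/(a+b)$. This ratio goes from $0$ to $1$ on $[0,R]$ and has the continuous positive derivative $(a'b-ab')/(a+b)^2$. Its inverse $\bar P$ therefore increases from $0$ to $R$ and is continuously differentiable, with

$$\bar P'(\theta)=\frac{a+b}{(1-\theta)\,a'+\theta\,(-b')}\bigg|_{P=\bar P(\theta)}>0.$$

Let $\theta$ increase, so that $P$ increases too. The numerator does not increase, by (A.1). The denominator does not decrease, since it is an average of two nondecreasing terms whose weight shifts to the larger one. Hence $\bar P'$ is nonincreasing. □

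**Proof of Lemma 2** — Let $S(\theta)=\int_\theta^1Q(x)\,dx$, which is positive and strictly decreasing on $(0,1)$. Integration by parts gives $A=\theta+S/Q$. Since $S'=-Q$, it follows that

$$A'=S\cdot(1/Q)'.$$

As $(1/Q)'=f/Q^2>0$, the function $A'$ is positive, and it is nondecreasing by hypothesis. Hence $(1/Q)'=A'/S$ is strictly increasing. □

**Proof of Proposition 1** — We take the three parts in order.

(i) By Lemma 1 and the convexity of $A$, the function $\mathcal R=\bar P-RA$ is continuous and concave on $[0,1]$, with $\mathcal R(0)<0=\mathcal R(1)$. By hypothesis $\mathcal R'(1)<0$, so $\mathcal R$ is positive somewhere. If $\mathcal R(\theta)>0$, concavity makes $\mathcal R$ positive on $[\theta,1)$. Thus $\hat\Theta$ is an interval ending at 1. By continuity and $\mathcal R(0)<0$, its left endpoint $\hat\theta$ is positive and does not belong to it.

(ii) The continuous function $\Pi$ attains its maximum on $[0,1]$. By (i) this maximum is positive, so every maximizer lies in $(\hat\theta,1)$ and is a zero of $\Pi'$. Let $\theta^*$ be a maximizer and put $K=\Pi(\theta^*)>0$. By (3) and Lemma 2, the function

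$$\frac{\Pi-K}{Q}=\mathcal R-\frac KQ$$

is strictly concave on $(0,1)$. The left-hand side shows that it vanishes at $\theta^*$ together with its derivative. It is therefore negative at every other point of $(0,1)$, so there is no other maximizer.

(iii) By (2) and (4),

$$\Pi'=Q\bar P'-f\,(\bar P-R\theta)=-f\left[\bar P\left(1+\frac1\epsilon\right)-R\theta\right].$$

Since $f>0$, the equation $\Pi'(\theta^*)=0$ is exactly (5). It gives $1+1/\epsilon(\theta^*)=R\theta^*/\bar P(\theta^*)>0$, and multiplying by $\epsilon(\theta^*)<0$ yields $\epsilon(\theta^*)<-1$. □
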